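# The Price of Dropping the Triangle Inequality in Online Clustering with Delays and Stochastic Arrivals

Claude

*Autonomous unpublished manuscript*

## Abstract

In online non-centroid clustering with delays, points arrive over time and must be split into clusters of a given size. An algorithm pays for the dissimilarities inside its clusters and for the time that points wait. Under i.i.d. arrivals, constant competitive ratios have been obtained in metric spaces, but agents' preferences rarely obey the triangle inequality. We determine the best possible ratio without it. Suppose that there are $m$ types of points, that points of the same type have dissimilarity zero, that all clusters have the same constant size $s$, and that a point waits until its cluster is complete. As the number of points grows, the optimal ratio-of-expectations is $\Theta(\sqrt m)$ for every $s\ge3$ and $\Theta(m^{1/3})$ for $s=2$. The main step is a *square-root law*: if the offline optimum keeps $Q$ points waiting on average, then an online algorithm matches its cost up to an additive $O(s^4\sqrt{mQ})$ per round. The hidden constant depends on neither the dissimilarities nor the arrival probabilities, which the algorithm need not know. The law is tight up to its dependence on $s$.

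## 1 Introduction

A gaming platform collects players as they log in and splits them into teams. Waiting lets it build better teams, but players dislike waiting. If players differed only in skill, their dissimilarities would form a metric. Compatibility is seldom so well behaved. A bilingual player, for instance, gets along with two players who have no language in common.

Cohen [6] modelled this tradeoff as *online non-centroid clustering with delays*, with arrivals drawn independently from an unknown distribution. Following the work of Mari et al. [18] on pairs, that paper bounds the ratio-of-expectations of a greedy algorithm by a constant in metric spaces. Both analyses use the triangle inequality: two points that suit a common partner also suit each other.

For non-metric spaces and hedonic games, [6, Section 5.1] proposes running the algorithm on the shortest-path closure of the dissimilarities. This controls the cost measured in the closure, which can be far below the true cost. In our example, the closure declares the two monolingual players compatible. We ask what an online algorithm can achieve in the *true* costs.

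**Contributions.** We answer this question for clusters of a common constant size $s$ that are formed once all their members are present. The dissimilarities among the $m$ types are arbitrary, except that they vanish within a type. Our results hold as the number of points tends to infinity.

1. *A square-root law* (Theorem 1). Suppose that the offline optimum pays $\Gamma$ per round for dissimilarities and keeps $Q$ points waiting on average. A deterministic algorithm that does not know the distribution pays at most $\Gamma+O(s^4\sqrt{mQ})$ per round.
2. *Matching lower bounds* (Theorem 3). The square root cannot be improved, even by randomized algorithms that know the distribution. In particular, no algorithm has a constant ratio without the triangle inequality, already for pairs.
3. *The optimal ratio* (Theorem 4). It is $\Theta(\sqrt m)$ for every $s\ge3$ and $\Theta(m^{1/3})$ for $s=2$.

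Thus the exponent jumps once, between pairs and triples, and does not grow afterwards. Grouping identical types gives only $O(m)$. Our results concern the value of knowing the future, and we make no claim about running time.

The main difficulty is that arrival probabilities may span arbitrarily many orders of magnitude, so no single batching interval suits all types. We instead simulate an artificial Markov chain that requests points and releases clusters at exactly the offline rates. Then we bound the cost of reconciling its requests with the real arrivals.

## 2 Related Work

*Min-cost perfect matching with delays* was introduced by Emek et al. [8], and its version for larger groups by Melnyk et al. [19]. For adversarial arrivals in a metric space, no constant ratio is possible [3]. Ahmadian et al. [1] achieve $O(s\log n)$ for $n$ points and groups of size $s$. Constant ratios under stochastic arrivals are given in [6, 18], which are closest to our work. All these results need some form of the triangle inequality. Liu et al. [17] obtain a ratio of 2 when every group has the same composition, so that only timing matters. Kanoria [11] shows that knowing the future is worth only a constant factor in a two-sided model on the line.

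Arbitrary compatibilities are studied in *dynamic matching*. There, policies are shown to be asymptotically optimal for a fixed network [10, 22], or to have regret bounded through a general position gap [13]. These guarantees depend on the network and its rates, whereas ours depend only on $m$ and $s$. Work on *online hedonic games* [5, 9] also allows arbitrary preferences, but does not price delay.

We borrow several tools. Our Markov chain is a complex-balanced reaction network, whose product-form law is due to Anderson et al. [2]. We identify its output by the classical reversal argument [12], and measure its fluctuations in the norm of Kipnis and Varadhan [15]. Shah et al. [23] emulate a product-form network to schedule switches, and Nazari and Stolyar [21] let matches include items that have yet to arrive. For pairs we use the first-come-first-matched rule [7, 20].

## 3 Preliminaries

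An *instance* consists of a set $\mathcal X$ of $m$ types, a symmetric function $d:\mathcal X^2\to[0,\infty)$ with $d(x,x)=0$, and probabilities $p_x>0$ with $P:=\sum_xp_x\le1$. In each round, independently, a point of type $x$ arrives with probability $p_x$, and no point arrives with probability $1-P$. The input ends after $n$ points, where $s\ge2$ divides $n$. An online algorithm knows $d$, $s$ and $n$, but not $p$.

In any round, the algorithm may irrevocably form clusters, each consisting of $s$ pending points. Thus a point waits until its cluster is complete, as in [19]. The algorithm of [6] opens a cluster with two points and may add others later. The two conventions agree for $s=2$.

If point $i$ has type $x_i$ and waits $w_i$ rounds, a cluster $C$ costs $\sum_{\{i,j\}\subseteq C}[d(x_i,x_j)+w_i+w_j]$. We divide all costs by $s-1$. The cluster then costs $c(S)+\sum_{i\in C}w_i$, where $S$ is its multiset of types and $c(S)=\frac1{s-1}\sum_{\{i,j\}}d(x_i,x_j)$ is its *connection cost*. The costs per round of an algorithm $\mathcal A$ and of the offline optimum are
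$$\mathrm{alg}(\mathcal A)=\limsup_{n}\tfrac Pn\,\mathbb E[\mathcal A],\qquad \mathrm{opt}=\lim_n\tfrac Pn\,\mathbb E[\mathrm{OPT}].$$
The second limit exists by subadditivity. The *ratio-of-expectations* is $\mathrm{RoE}(\mathcal A)=\mathrm{alg}(\mathcal A)/\mathrm{opt}$.

We write $S_x$ for the multiplicity of $x$ in a multiset or word $S$. For a word $W=(W_1,\dots,W_j)$ of types, let $p^W=\prod_ip_{W_i}$. For a multiset $q$, let $(q)_W$ be the number of sequences of distinct elements of $q$ that spell $W$. Finally, $v^+=\max(v,0)$ and $v^-=\max(-v,0)$.

### 3.1 Reduction to Known Poisson Arrivals

A *Poisson policy* knows $p$ and faces unending independent Poisson arrivals of rates $p_x$. It has *cost at most $g$* if its expected connection cost plus waiting time during $[0,T]$ is at most $gT+o(T)$.

**Lemma 1.** *There is a deterministic online algorithm $\mathcal A^\star$, which does not know $p$, such that $\mathrm{alg}(\mathcal A^\star)\le g$ whenever the instance has a Poisson policy of cost at most $g$.*

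*Proof.* A *rule* for $\ell$ points, where $s\mid\ell$, is a deterministic algorithm that acts only at arrivals and looks only at types. Its expected cost is its expected connection cost plus $\frac1P\sum_{i\le \ell}\mathbb E[N_i]$, where $N_i$ points are pending just before arrival $i$.

We first show that some rule costs at most $g\ell/P+o(\ell)$. Simulate the policy, drawing artificial $\mathrm{Exp}(P)$ gaps between arrivals. After each arrival, form all clusters that the policy would form before the next one. If $T_\ell$ is the last artificial arrival time, then $\frac1P\sum_i\mathbb E[N_i]$ equals the policy's expected waiting time up to $T_\ell$. Since $T_\ell$ is exponentially concentrated around $\ell/P$, the simulation costs at most $g\ell/P+o(\ell)$.

At the end, group the remaining points arbitrarily. Averaging $N_\ell\le N_i+\ell-i$ over the last $\lceil\sqrt \ell\rceil$ indices gives $\mathbb E[N_\ell]=O(\sqrt \ell)$, so this adds $o(\ell)$. Fixing the best outcome of the artificial randomness yields a rule.

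The algorithm $\mathcal A^\star$ groups the first $s\lceil\sqrt n\rceil$ points consecutively. From them it estimates the type distribution $p/P$ and the mean gap $1/P$, with expected error $O(n^{-1/4})$. It cuts the other points into blocks of $\ell=s\lceil n^{1/10}\rceil$ and applies to each block the best rule for the estimates. A final incomplete block is grouped consecutively. An estimation error $\varepsilon$ changes the expected cost of any rule by $O(\ell^3\varepsilon)$. Hence the expected loss per block is $O(\ell^3n^{-1/4})=o(\ell)$. ∎

### 3.2 The Profile of the Optimal Clustering

The *span* of a cluster is the time between its first and last arrivals. Consider an optimal solution for $n$ points. Let $\nu_n(S,r)$ be $P/n$ times the expected number of its clusters with types $S$ and span $r$. Let $Q_n$ be $P/n$ times its expected total waiting time.

We have $\sum_{S,r} r\,\nu_n(S,r)\le Q_n$, and $Q_n$ is bounded. So along a subsequence, $Q_n\to Q$ and $\nu_n\to\nu$ without loss of mass. Put $z_S=\sum_r\nu(S,r)$ and $\Gamma=\sum_Sz_Sc(S)$. Then
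$$\mathrm{opt}=\Gamma+Q,\qquad \sum_Sz_SS_x=p_x,\qquad\sum_{S,r}r\,\nu(S,r)\le Q.\tag{1}$$

**Lemma 2.** *We have $Q\ge1/2$. Moreover, for all $j,r\ge1$ and $W\in\mathcal X^{j+1}$,*
$$\sum_{r'\le r}\sum_S\nu(S,r')\,(S)_W\le(j+1)\,r^jp^W.$$

*Proof.* If $s\nmid i$, some point waits from arrival $i$ to arrival $i+1$. This gives $Q\ge (s-1)/s$.

The left-hand side counts sequences of distinct points that spell $W$ and arrive within $r$ rounds of each other. There are $j+1$ choices for the position $i$ of the earliest point, and in expectation $np_{W_i}/P$ choices for that point. The other points occupy distinct rounds among the next $r$, which contributes a factor of at most $\prod_{i'\ne i}rp_{W_{i'}}$. ∎

## 4 An $O(\sqrt m)$-Competitive Algorithm

We now present a Poisson policy, called Recycle, for instances with $Q\le m$. We describe it for the arrival rates $2p_x$. Slowing time by a factor of two then halves its connection cost per unit time and preserves its mean number of pending points.

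Recycle runs two copies of a Markov chain, the *assembler*. An assembler's demand for a type fluctuates, while the supply is steady. A *feeder* absorbs small fluctuations. A surplus is discarded into a *bin*, and a shortage is covered by taking points from the other copy.

**Parameters.** Discarding a point of type $x$ will cost about $1/p_x$. Accordingly, define
$$\pi(S)=\sum_x\frac{S_x}{p_x},\qquad \pi_y=\frac1{p_y}\sum_Sz_SS_y\,\pi(S),\qquad \bar r_y=\frac1{p_y}\sum_{S,r}\nu(S,r)S_y\,r,$$
$$\theta=\sqrt{Q/m},\qquad \tau_y=\theta\pi_y+4s\bar r_y,\qquad\rho_y=p_y\tau_y.$$
The *core* of $(S,r)$ consists of the members $y$ of $S$ with $sr\le\tau_y$. Type $y$ occurs outside cores at rate
$$u_y=\sum_{S,r}\nu(S,r)S_y\mathbf 1[sr>\tau_y]\le sp_y\bar r_y/\tau_y.$$
By (1), $\sum_yp_y\bar r_y\le sQ$, and
$$\pi_y\ge\frac1{p_y},\quad\sum_yp_y\pi_y=sm,\quad\sum_y\rho_y\le5s^2\sqrt{mQ},\quad u_y\le\frac{p_y}4,\quad\sum_yu_y\pi_y\le s^2\sqrt{mQ}.\tag{2}$$

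A *piece* is a labelled word $K$ with a rate $\zeta_K$. If the core of $(S,r)$ has $k\ge0$ members, each of its $k!$ orderings is a piece with label $(S,r)$ and rate $\nu(S,r)/k!$. For each $y$, there is also a one-letter piece $(y)$ with label "discard" and rate $u_y$. Hence $\sum_K\zeta_KK_y=p_y$, and the pieces that begin with $y$ have total rate at least $p_y/s$.

**Algorithm 1 (Recycle).** A copy handles three kinds of *items*: real points, *dummies*, and *orders*. An order is a placeholder, later replaced by the item that fills it. For each type, each copy keeps two queues of unfilled orders, numbered 1 and 2.

1. **Bins.** Discarded real points of type $y$ enter bin $y$, and discarded dummies vanish. Whenever a bin holds $s$ points, they form a cluster. While bin $y$ is empty, arrivals of type $y$ are passed on. While it is nonempty, they enter the bin, and a private Poisson clock of rate $2p_y$ passes on one point from the bin at each tick.

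2. **Channels.** Each point passed on is sent to a uniformly random channel $(a,h)$ of its type, where $a$ is a copy and $h\in\{1,2\}$. Each channel has a private Poisson clock of rate $p_y/2$. Consider queue $h$ for type $y$ in the copy *other* than $a$.
   - While this queue is empty, the channel's points are *inputs* to copy $a$. The clock's ticks are unused *service opportunities* of the queue.
   - While it is nonempty, each of the channel's points is a service opportunity and fills an order. Each tick creates a dummy input to copy $a$.

3. **Assembler.** Each copy has a *pool* of items, whose types form a multiset $q$. For each piece $K$ and each prefix $Uy$ of $K$, an item of type $y$ is taken into the pool at rate $\zeta_K(q)_U/\rho^U$. Write $A_y(q)$ for the total intake rate of type $y$, and let $V_y=A_y-p_y$. At rate $\zeta_K(q)_K/\rho^K$, items spelling $K$ are *released* from the pool, oldest first. If the label is $(S,r)$, an order is then placed in queue 2 for each member outside the core.

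4. **Feeders.** The intakes are supplied as described below.

5. **Clusters.** A released piece waits until all its orders are filled. If its label is $(S,r)$ and it contains no dummy, it becomes a cluster with types $S$. Otherwise, its items are discarded.

**The feeder for type $y$.** We drop the index $y$. Let $\mu=p/4$, and let $0<b<M$ be thresholds chosen later. Define the even convex function $H(v)=\mu(|v|-b)^+$ on $[-M,M]$, with $H=\infty$ elsewhere. The feeder maintains a *deficit* $Y$ that obeys
$$\dot Y=V(q)-F,\qquad F\in\partial H(Y).$$
Explicitly, $F=0$ when $|Y|<b$, and $F=\mu\,\mathrm{sign}(Y)$ when $b<|Y|<M$. At $\pm b$ and $\pm M$, the deficit rests as long as $V\in\partial H(Y)$, and then $F=V$.

Inputs are stored on a *tape*, a half-line with a write head and a read head. The write head is ahead by $(b-Y)^+$.

- While $Y<b$, we have $-p\le F\le0$. Each input is discarded with probability $|F|/p$, and is otherwise placed at the write head. The write head moves at speed $p+F$ and the read head at speed $A$. An item is taken into the pool when the read head reaches it.
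- While $Y\ge b$, the heads move together at speed $\min(A,p)$. Each input is written, and so taken in at once, with probability $\min(A,p)/p$. Otherwise it fills an order in queue 1, or is discarded if that queue is empty. A private clock of rate $V^+$ triggers further intakes. These are new orders, placed in queue 1. The one exception is that at $Y=M$ orders are created only at rate $\mu$, and the clock's other intakes are dummies.

Each copy starts with $q$ and its deficits in their joint stationary law, constructed below. Initially, the pool consists of dummies, the tapes carry unit-rate Poisson processes of dummies between their heads, and the bins and queues are empty.

**Observation 1.** *If we ignore which inputs are dummies, the two copies evolve independently. In each copy, $q$ is the Markov chain of step 3. The expected number of items on a tape is $\mathbb E(b-Y)^+$.*

*Proof.* We use the following fact [4]: counting processes without common jumps, each run on the clock of its own continuous compensator, are independent unit-rate Poisson processes.

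Whatever the state, points of type $y$ are passed on with intensity $2p_y$. So each channel produces inputs with intensity $p_y/2$, and service opportunities with intensity $p_y/2$. All these streams are therefore independent Poisson processes. The evolution of a copy's pool, feeders and queues depends only on its own streams and its private randomness.

The compensator of the items written on a tape is the position of the write head. Their positions thus form a unit-rate Poisson process. The copy never looks at an item before the read head reaches it, so we may sample the tape in advance and reveal it as it is read. Given what has been revealed, intakes have intensity $A(q)$ in both regimes. Finally, the expected numbers of items written and read equal the expected positions of the two heads. ∎

### 4.1 Upper Bounding the Assembler's Fluctuations

Let $\mathcal L$ be the assembler's generator, and let $\Pi$ be the law under which the $q_x$ are independent Poisson variables with means $\rho_x$. Expectations in this subsection refer to $\Pi$. For bounded $g$, let $\mathcal E(g)=-\mathbb E[g\,\mathcal Lg]$. Write $\nabla_xg(q)=g(q+x)-g(q)$ and $\nabla_W=\prod_i\nabla_{W_i}$.

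**Lemma 3.** *The law $\Pi$ is stationary. In stationarity, the releases of the pieces $K$ form independent Poisson processes of rates $\zeta_K$. Moreover,*
$$\mathcal E(g)\ge\frac1{2s}\sum_xp_x\,\mathbb E(\nabla_xg)^2.$$

*Proof.* For every word $U$,
$$\Pi(q+U)\,(q+U)_U/\rho^U=\Pi(q).\tag{3}$$
So the probability flow under $\Pi$ is a sum of cycles. For each $q$ and $K$, one cycle starts at $q$, adds the letters of $K$ one at a time, and releases $K$. Each of its steps carries flow $\zeta_K\Pi(q)$. Hence $\Pi$ is invariant. The chain is irreducible and the total flow is finite, so there is no explosion.

In reversed time, releases of $K$ occur at rate $\zeta_K$ in every state, which proves the second claim.

Finally, $\mathcal E(g)$ is half the sum, over all transitions, of the flow times the squared change of $g$. Keeping only the first step of each cycle gives the inequality. ∎

The next lemma connects the assembler to the offline optimum. Short offline waiting times force the demands to be nearly constant.

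**Lemma 4.** *There are numbers $\sigma_y\ge0$ with $\sum_y\sigma_y^2/p_y\le4s^3Q$ such that $(\mathbb E[gV_y])^2\le\sigma_y^2\,\mathcal E(g)$ for every type $y$ and every bounded $g$.*

*Proof.* For a word $W'$, let $a(W')$ be the sum over pieces $K$ of $\zeta_K$ times the number of occurrences of $W'$ as a subsequence of $K$. By (3) and the expansion $g(q+U)=\prod_i(1+\nabla_{U_i})g(q)$,
$$\mathbb E[gV_y]=\sum_K\zeta_K\sum_{\text{prefixes }Uy\text{ of }K}\mathbb E[g(q+U)-g(q)]=\sum_{j=1}^{s-1}\sum_{W\in\mathcal X^j}a(Wy)\,\mathbb E[\nabla_Wg].$$
The Poisson chaos identity [16, Theorem 1.1] states that every square-integrable $f$ satisfies
$$\mathbb E f^2=\sum_{j\ge0}\frac1{j!}\sum_{W\in\mathcal X^j}\rho^W(\mathbb E\nabla_Wf)^2.$$
Applying it to $f=\nabla_xg$ in Lemma 3 gives
$$\mathcal E(g)\ge\frac1{2s}\sum_{j\ge1}\sum_{W\in\mathcal X^j}\omega(W)(\mathbb E\nabla_Wg)^2,\qquad\omega(W)=\frac{p^W\tau_{W_2}\cdots\tau_{W_j}}{(j-1)!}.$$
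By Cauchy–Schwarz, we may take $\sigma_y^2=2s\sum_{j\ge1}\sum_{W\in\mathcal X^j}a(Wy)^2/\omega(W)$.

For $W'\in\mathcal X^{j+1}$, let $a_r(W')$ be the contribution to $a(W')$ of the pieces with span $r$. A given sequence of $j+1$ core members appears in that order in a fraction $1/(j+1)!$ of the orderings. So Lemma 2 yields $\sum_{r'\le r}a_{r'}(W')\le r^jp^{W'}/j!$, and therefore
$$a(W')^2\le2\sum_ra_r(W')\,r^jp^{W'}/j!.$$
If $a_r(W')>0$, then $r\le\tau_x/s$ for every letter $x$ of $W'$. Also, $\sum_{W'}a_r(W')\le\binom s{j+1}\sum_S\nu(S,r)$. Using (1),
$$\sum_y\frac{\sigma_y^2}{p_y}\le4s\sum_{j\ge1}s^{1-j}\sum_r r\sum_{W'\in\mathcal X^{j+1}}a_r(W')\le4sQ\sum_{j\ge1}s^{1-j}\binom s{j+1}\le4s^3Q.\qquad∎$$

### 4.2 Upper Bounding the Cost of a Feeder

Fix a type and drop its index. The deficit is monotone and continuous in its initial value. Run the stationary assembler on the whole time axis, start $Y$ from $M$ at time $-t$, and let $t\to\infty$. The decreasing limit is a stationary solution that depends only on the past of $q$. Doing this for all types gives the joint stationary law used above.

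**Lemma 5.** *In stationarity, $\mathbb E[YF]\le2\sigma^2$.*

*Proof.* Let $g(q)=\mathbb E[Y\mid q]$ and $\kappa=\mathbb E[YF]\ge0$. Since $\mathbb E[Y^2]$ is constant in time, $\kappa=\mathbb E[YV]=\mathbb E[gV]$. Since $\mathbb E[Yg(q)]$ is constant in time,
$$0=\mathbb E[Y\mathcal Lg]+\mathbb E[g(V-F)]=-\mathcal E(g)+\kappa-\mathbb E[gF].$$
As $F\in\partial H(Y)$ and $H$ is even, $H(g)=H(-g)\ge H(Y)-F(g+Y)$. Jensen's inequality gives $\mathbb EH(g)\le\mathbb EH(Y)$, so $-\mathbb E[gF]\le\kappa$. Hence $\mathcal E(g)\le2\kappa$, and Lemma 4 gives $\kappa^2\le2\sigma^2\kappa$. ∎

**Lemma 6.** *Let $f=2\sigma^2/b$. At every time, the following hold.*

1. *The tape holds at most $2b+8\sigma^2/p$ items in expectation.*
2. *The feeder discards items at expected rate at most $5f$, and creates dummies at expected rate at most $2\sigma^2/M$.*
3. *Queue 1 has expected length at most $(8\sigma^2+20f)/p$, and is nonempty with probability at most $10f/p$.*
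4. *Queue 2 has expected length at most $2(s+1)u/p$, and is nonempty with probability at most $2u/p$.*

*Proof.* We have $YF=|Y||F|\ge b|F|$, and $|F|\ge\mu$ whenever $|Y|>b$. So Lemma 5 gives
$$\mathbb E|F|\le f,\qquad p\,\mathbb P[Y>b]\le4f,\qquad\mathbb E\big[|Y|;|Y|>b\big]\le\frac{8\sigma^2}p,\qquad\mathbb E[F;Y=M]\le\frac{2\sigma^2}M.$$
Part 1 follows. Inputs are offered to queue 1 with intensity $\chi=V^-\mathbf 1[Y\ge b]$. For almost every time at which $Y=b$, we have $V=F\ge0$. Hence $\mathbb E\chi\le p\,\mathbb P[Y>b]\le4f$, and part 2 follows.

For part 3, let $\varphi$ be the intensity of new orders in queue 1. Checking the cases $Y<b$, $Y=b$, $b<Y<M$ and $Y=M$ shows that, for almost every time,
$$\tfrac{d}{dt}(Y-b)^+=\varphi-\chi-\min(F^+,\mu).\tag{4}$$
Taking expectations gives $\mathbb E\varphi\le5f$.

Let $N_t$ be the length of queue 1. It starts empty and is driven by stationary streams, so it is stochastically increasing in $t$. It therefore suffices to bound time averages. Service opportunities have rate $2\mu$, so $2\mu\,\mathbb P[N_t>0]\le5f$.

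Next, let $Z=N-(Y-b)^+$. When $Z>0$, the queue is nonempty and $N$ has drift $\varphi-\chi-2\mu$. By (4), $Z$ then has drift at most $-\mu$. Each jump of $N$ adds a second-order term of at most $\frac12$ to $\frac12(Z^+)^2$, and at most $10fT$ jumps are expected by time $T$. As $Z_0\le0$,
$$\mu\int_0^T\mathbb E Z_t^+\,dt\le5fT.$$
Since $N\le(Y-b)^++Z^+$, part 3 follows.

By Lemma 3, queue 2 receives Poisson batches of size at most $s$, with $u\le p/4$ orders per unit time. Its service opportunities are independent of these and have rate $p/2$. In stationarity, it is nonempty with probability $2u/p$. Balancing the drift of its squared length bounds its mean length by $(s+1)u/(p-2u)$. Starting empty only decreases both quantities. ∎

### 4.3 Upper Bounding Recycle's Total Cost

**Lemma 7.** *The expected waiting time accumulated in bin $y$ by time $T$ is at most $s^2/p_y$ times the expected number of points discarded into it by then.*

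*Proof.* Give a bin with $i$ points the potential $\Phi(i)=i(s^2-i^2)/(12p_y)$. It is nonnegative, and $\Phi(0)=\Phi(s)=0$. For $0<i<s$, the bin gains and loses a point at rate $2p_y$ each, so the potential has drift
$$2p_y[\Phi(i+1)+\Phi(i-1)-2\Phi(i)]=-i.$$
A discarded point raises the potential by at most $s^2/(12p_y)$. ∎

**Theorem 1.** *For every $s\ge2$ and every instance with $m$ types, as defined in Section 3,*
$$\mathrm{alg}(\mathcal A^\star)\le\Gamma+O\big(s^4\sqrt{mQ}\big),$$
*where the hidden constant is absolute. Consequently, $\mathrm{RoE}(\mathcal A^\star)\le1+O(s^4\sqrt{m/Q})$.*

*Proof.* By Lemma 1, it suffices to give a Poisson policy with this cost. If $Q>m$, group points of the same type. This has no connection cost and keeps at most $sm\le s\sqrt{mQ}$ points pending.

If $Q\le m$, run Recycle with $b_y=\sigma_y\sqrt{\pi_y}+\theta$. By Cauchy–Schwarz, (2) and Lemma 4, $\sum_y\sigma_y\sqrt{\pi_y}\le2s^2\sqrt{mQ}$. Hence
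$$\sum_yb_y\le3s^2\sqrt{mQ},\qquad\sum_yf_y\pi_y\le4s^2\sqrt{mQ},\qquad\sum_y\frac{\sigma_y^2}{p_y}\le4s^3\sqrt{mQ}.\tag{5}$$

Clusters formed in bins have no connection cost. Each copy releases pieces with types $S$ in their label at rate $z_S$. After slowing time by two, the connection cost per unit time is thus at most $\Gamma$.

It remains to count pending points. A released piece that is still waiting has an unfilled order and at most $s$ points. So by Lemma 6 and $1/p_y\le\pi_y$, the expected number of points held by one copy is at most
$$\sum_y\Big[\rho_y+2b_y+\frac{8\sigma_y^2}{p_y}+s\Big(\frac{8\sigma_y^2}{p_y}+20f_y\pi_y+2(s+1)u_y\pi_y\Big)\Big].$$
By (2) and (5), this is $O(s^4\sqrt{mQ})$.

For the bins, Lemma 7 lets us charge $s^2/p_y$ for each discarded point of type $y$. A copy discards points for three reasons.

*Feeders and "discard" pieces.* These are charged at most $s^2\sum_y(5f_y+u_y)\pi_y$ per unit time.

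*Pieces spoiled by dummy inputs.* Condition on the whole evolution of this copy. This fixes the time and channel of every input, and the piece in which it ends up. An input is a dummy exactly when the corresponding queue of the other copy is nonempty. By Observation 1 and Lemma 6, this has conditional probability at most $\beta_y=(10f_y+2u_y)/p_y$. A spoiled piece with label $(S,r)$ is charged at most $s^2\pi(S)$. The charge per unit time is therefore at most
$$s^2\sum_Sz_S\,\pi(S)\sum_yS_y\beta_y=s^2\sum_y(10f_y+2u_y)\pi_y.$$

*Pieces spoiled by other dummies.* The initial dummies cause a finite expected charge. Dummies created by feeders cause a charge of at most $s^2\max_S\pi(S)\sum_y2\sigma_y^2/M$ per unit time. We choose $M>\max_yb_y$ so large that this is at most $Q$.

By (2) and (5), the total charge per unit time is $O(s^4\sqrt{mQ})$. This bounds the mean number of points in the bins and proves the first claim. Dividing by $\mathrm{opt}=\Gamma+Q$ gives the second. ∎

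## 5 A Better Ratio for Clusters of Size Two

The ratio in Theorem 1 is largest when $Q$ is small. For pairs, a different policy covers that range. Throughout this section, $s=2$ and $\eta=1/(132Q)$.

Let $z_{xy}=\sum_Sz_S(S)_{(x,y)}$ be the rate of points of type $x$ whose optimal partner has type $y$. By (1) and Lemma 2 with $j=1$,
$$\sum_yz_{xy}=p_x,\qquad\sum_{x,y}z_{xy}d(x,y)=2\Gamma,\qquad\sum_{x,y}\frac{z_{xy}^2}{p_xp_y}\le8Q.\tag{6}$$
The last bound splits $z_{xy}$ by span, as in the proof of Lemma 4. For sets of types, $p(I)$ and $z(I,J)$ denote the corresponding sums. We first show that the optimal rates satisfy Hall's condition with some slack.

**Lemma 8.** *For disjoint $I,J\subseteq\mathcal X$, we have $p(I)\le(1-\eta)p(J)+2z(I,J^c)$.*

*Proof.* Let $f=z(I,J^c)$ and $f'=z(J,I^c)$, so that $f-f'=p(I)-p(J)$. The claim is immediate if $|p(I)-p(J)|\ge\eta p(J)$. Otherwise, it suffices to show that $f\ge\eta p(J)$.

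Let $T=\lceil64Q^2/p(J)\rceil$. Let $Z$ be the number of arrivals in $I$ minus the number in $J$ during a window of $T$ rounds. Then $|Z|$ is at most the number of points pending at the two ends of the window, plus the number of points of $I$ matched outside $J$, or of $J$ matched outside $I$, during it. Averaging over all windows gives
$$\mathbb E|Z|\le2Q+T(f+f')\le2Q+T(2f+\eta p(J)).$$

The variance of $Z$ is $v\ge Tp(J)\ge16$, and its fourth central moment is at most $3v^2+4v\le4v^2$. By Hölder's inequality, $\mathbb E|Z-\mathbb EZ|\ge\sqrt v/2$. Hence $\mathbb E|Z|\ge\frac12\sqrt{Tp(J)}-T\eta p(J)$. Since $64Q^2\le Tp(J)\le68Q^2$, the two bounds give
$$f+\eta p(J)\ge\frac{p(J)}{8\sqrt{Tp(J)}}\ge\frac{p(J)}{66Q}=2\eta p(J).\qquad∎$$

**Theorem 2.** *For $s=2$ and every instance, $\mathrm{RoE}(\mathcal A^\star)=O(Q)$.*

*Proof.* Say that type $x$ *accepts* type $y$ if $d(x,y)\le R_x$, where
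$$R_x=\frac4{\eta p_x}\sum_{y'}z_{xy'}d(x,y').$$
Our Poisson policy matches an arriving point with the oldest pending point that accepts it. If there is none, the point waits. The connection cost per unit time is at most $\sum_xp_xR_x=8\Gamma/\eta$.

Fix a moment with $N$ pending points, and let $\mathcal N$ be the set of types that they accept. Let $\delta_y$ be the time until none of these points that is still pending accepts $y$. Each of them is removed by an arrival of some type $y$ during $(0,\delta_y]$, and every such arrival removes one of them. Hence
$$\sum_yp_y\,\mathbb E\delta_y=N,\qquad\delta_y=0\text{ for }y\notin\mathcal N.\tag{7}$$

*The waiting time of a new point.* Suppose that a point of type $x\notin\mathcal N$ arrives now and waits for time $w_x$. It is matched with the first arrival of an accepted type $y$ after $\delta_y$. Arrivals of type $y$ after $\delta_y$ do not affect the older points. So, given $\delta$,
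$$\mathbb P[w_x>t]=e^{-\Lambda(t)},\qquad\Lambda(t)=\sum_{y\text{ accepted by }x}p_y(t-\delta_y)^+.$$
Thus $w_x=\Lambda^{-1}(\xi)$ for a standard exponential variable $\xi$. Let $G(v)=\int_0^v\Lambda^{-1}$. By Fubini's theorem, $\mathbb E\Lambda^{-1}(\xi)=\mathbb EG(\xi)$. Let $\alpha_x$ be any probability vector on the accepted types. With $t=\Lambda^{-1}(v)$ and sums over accepted types,
$$G(v)=vt-\tfrac12\sum_yp_y\big((t-\delta_y)^+\big)^2\le\sum_y\Big[v\alpha_{xy}\delta_y+\frac{v^2\alpha_{xy}^2}{2p_y}\Big].$$
Here we used $t\le\delta_y+(t-\delta_y)^+$ and maximized each term over $(t-\delta_y)^+$. Therefore
$$\mathbb Ew_x\le\sum_y\alpha_{xy}\,\mathbb E\delta_y+\sum_y\alpha_{xy}^2/p_y.\tag{8}$$

*Choosing $\alpha$.* Give each $x\notin\mathcal N$ the supply $p_x$, and each arc $(x,y)$ the capacity $2z_{xy}$. Let each $y\in\mathcal N$ absorb at most $(1-\eta)p_y$, and let the other types absorb any amount. By Lemma 8 and the max-flow min-cut theorem, all supply can be routed. By Markov's inequality, at most $\eta p_x/2$ of it goes from $x$ to types that $x$ does not accept. Deleting this flow and normalizing yields vectors $\alpha_x$ with
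$$p_x\alpha_{xy}\le3z_{xy},\qquad\sum_{x\notin\mathcal N}p_x\alpha_{xy}\le(1-\eta/2)p_y\quad\text{for }y\in\mathcal N.$$
Now (6), (7) and (8) give $\sum_{x\notin\mathcal N}p_x\,\mathbb Ew_x\le(1-\eta/2)N+72Q$.

The waiting time accumulated by time $T$ is at most the total waiting time of the points that arrive by then. So
$$\int_0^T\mathbb EN_t\,dt\le(1-\eta/2)\int_0^T\mathbb EN_t\,dt+72QT.$$
The policy thus has cost at most $(8\Gamma+144Q)/\eta=O(Q\cdot\mathrm{opt})$, and Lemma 1 applies. ∎

## 6 Lower Bounding the Cost of Every Online Algorithm

The offline optimum can see that a second point of the same rare type is about to arrive. An online algorithm must pay for such a coincidence by waiting.

Fix $D>0$. Call a type *rare* if its probability is at most $1/D$. Call a cluster *bad* if it contains two points at dissimilarity $D$, or two points of the same rare type.

**Observation 2.** *The expected cost of any online algorithm is at least $D/(s-1)$ times its expected number of bad clusters.*

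*Proof.* A cluster of the first kind has connection cost at least $D/(s-1)$. A cluster of the second kind requires a rare point to arrive while another of its type is pending. In a round that starts with $N$ pending points, this has probability at most $N/D$. The sum of $N$ over all rounds is the total waiting time. ∎

We use Kingman's bound [14]: if $B_0=0$ and $B_{i+1}=(B_i+Z_i)^+$ for i.i.d. $Z_i$ with negative mean, then $\mathbb EB_i\le\mathrm{Var}(Z_0)/(2|\mathbb EZ_0|)$.

**Theorem 3.** *Fix $s\ge2$. For every integer $h\ge1$ and every sufficiently large even $k$, there is an instance on which every online algorithm $\mathcal A$, even a randomized one that knows $p$, satisfies the following.*

1. *If $s=2$: $m\le2hk^3$, $\mathrm{opt}=O(hk)$ and $\mathrm{alg}(\mathcal A)=\Omega(hk^2)$.*
2. *If $s\ge3$: $m\le shk^2$, $\mathrm{opt}=O(h)$ and $\mathrm{alg}(\mathcal A)=\Omega(hk)$.*

*In both cases, $\mathrm{alg}(\mathcal A)=\Omega(\sqrt{m\cdot\mathrm{opt}})$. The constants depend only on $s$.*

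*Proof.* We take $P=1$ and first let $h=1$. Distinct types have dissimilarity $1$ unless stated otherwise. We describe each offline solution on an infinite input. After the $n$-th point it stops and groups its pending points arbitrarily, at an expected cost bounded independently of $n$.

*Part 1.* There is a *hub* type of probability $\frac12-\delta$, where $\delta=1/(20k)$. There are also $k^3$ equally likely *leaf* types. Distinct leaves have dissimilarity $D=k^3$, and all leaves are rare. The expected excess of leaves over hubs is $2\delta n$. So at least $\delta n$ pairs of leaves are expected, and all are bad. Observation 2 gives $\mathrm{alg}(\mathcal A)\ge k^2/20$.

Offline, cut time into blocks of $k^2$ rounds. If a leaf type occurs exactly twice in a block, match these two points. The number $X$ of such pairs in a block has mean $(1+o(1))k/8$ as $k$ grows. Match the other leaves with hubs as soon as possible. At the end of the block, match the remaining hubs with each other. Their number is even because $k$ is.

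The number of leaves carried between blocks obeys $B'=(B+Z)^+$, where $Z$ is the block's excess of leaves over hubs minus $2X$. For large $k$, $\mathbb EZ\le-k/10$. Changing one round changes $Z$ by at most $6$, so $\mathrm{Var}(Z)=O(k^2)$ by the Efron–Stein inequality. Hence $\mathbb EB=O(k)$.

Within a block, the number of pending points is at most $B+3X$ plus the absolute excess of leaves over hubs so far in the block. This has mean $O(k)$. No pair has dissimilarity $D$, so $\mathrm{opt}=O(k)$.

*Part 2.* There is a hub type, and there are classes $\mathcal Y_0,\dots,\mathcal Y_{s-2}$, each consisting of $k^2$ equally likely types. Let $D=k^2$. Distinct types in the same class have dissimilarity $D$, as do the hub and any type of $\mathcal Y_0$.

Each class $\mathcal Y_j$ with $j\ge1$ has total probability $1/(4s^2)$. The class $\mathcal Y_0$ has probability $\delta=\gamma/(2k)$, where $\gamma=1/(64s^4)$. The hub has the remaining probability, which is at least $1/2$. All other types are rare.

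Every cluster with a point of $\mathcal Y_0$ is bad. Indeed, either it contains a hub, or two of its $s$ points lie in the same one of the $s-1$ classes. Observation 2 gives $\mathrm{alg}(\mathcal A)\ge\delta D/s^2=\Omega(k)$.

Offline, cut time into blocks of $k$ rounds. A *kit* consists of two points of the same type in $\mathcal Y_1$ and one point from each of $\mathcal Y_2,\dots,\mathcal Y_{s-2}$. By the birthday estimate, the probability that a block contains a kit tends to $1-e^{-1/(32s^4)}>\gamma$.

At the end of a block that contains a kit, cluster one kit with a pending point of $\mathcal Y_0$, if there is one. Only $\gamma/2$ such points are expected per block. By Kingman's bound, $O(1)$ of them are pending in expectation.

Every other point of $\mathcal Y_1,\dots,\mathcal Y_{s-2}$ joins a queue, whose first member takes the next $s-1$ hubs. Even if all points of these classes joined, they would demand at most $1/4$ of a hub per round. So this queue also has expected length $O(1)$. Unclaimed hubs are grouped with each other. No cluster contains a pair at dissimilarity $D$, so $\mathrm{opt}=O(1)$.

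*General $h$.* Take $h$ disjoint copies of the instance and divide all probabilities by $h$. Multiply $D$ by $h$, and give types from different copies dissimilarity $D$. The bounds on the number of bad clusters are unchanged, so the online lower bound grows by a factor of $h$. Offline, treat the subsequence of each copy separately. Its arrival times are independent of its types, so each copy obeys the same bound on its expected number of pending points as before. ∎

We can now determine the optimal ratio.

**Theorem 4.** *Fix $s\ge2$. Over instances with at most $m$ types, as defined in Section 3, the best ratio-of-expectations that an online algorithm can guarantee is $\Theta(m^{1/3})$ if $s=2$ and $\Theta(\sqrt m)$ if $s\ge3$. The algorithm $\mathcal A^\star$ attains both bounds without knowing $p$.*

*Proof.* Theorem 1 and $Q\ge1/2$ give $O(\sqrt m)$. For $s=2$, use Theorem 2 if $Q\le m^{1/3}$, and Theorem 1 otherwise. The lower bounds follow from Theorem 3 with $h=1$. ∎

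## 7 Extensions

### 7.1 Hedonic Games with Agent Types

Our upper bounds use only two properties of the connection cost: $c$ is nonnegative, and it vanishes on clusters of a single type. They never use that $c$ is a sum over pairs. For $s=2$, one simply reads $d(x,y)$ as $c(\{x,y\})$.

Theorem 4 therefore holds for all hedonic games with $m$ agent types, coalitions of size $s$, and nonnegative disutilities that vanish in single-type coalitions. Here $c(S)$ is the total disutility in the coalition, and preferences may be asymmetric and non-separable. By Theorem 3, symmetric additively separable games with three disutility values are already as hard, up to a factor depending on $s$.

### 7.2 Costly Single-Type Clusters

Let $c_x$ be the connection cost of $s$ points of type $x$. Instead of $c_x=0$, it suffices to assume that $c_x\le c(S)$ whenever $x\in S$. Indeed, $c_x=0$ was used only for the single-type clusters in the proof of Theorem 1. By (1), these now cost at most
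$$\frac1s\sum_xp_xc_x=\frac1s\sum_Sz_S\sum_xS_xc_x\le\Gamma$$
per unit time. So Theorem 1 holds with $2\Gamma$ in place of $\Gamma$ and an additive $1$ in the ratio, and Theorem 4 is unchanged.

## 8 Conclusions and Future Work

Stochastic arrivals alone do not make clustering with delays constant-competitive. Without the triangle inequality, and for complete clusters of a common constant size, knowing the future is worth a factor of $\Theta(m^{1/3})$ for pairs and $\Theta(\sqrt m)$ for larger clusters.

Several questions remain. We do not know whether the same exponents hold when agents of one type may be mutually incompatible, as in teams with distinct roles. We have not treated unequal prescribed sizes, or clusters that admit members one at a time. Finally, it would be useful to attain the square-root law with running time and learning time polynomial in $m$.
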